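# Optimal Rates Beyond $N^{1/2}$ for an Unpartnered Fixed Effect in Poisson Mixed Models with Gaussian Covariates and Random Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized linear mixed models with $m$ clusters of size $n$, existing theory gives the convergence rate $N^{1/2}$, where $N=mn$, for a within-cluster fixed effect that has no corresponding random effect. We determine how far this rate can be improved in a standard model. The responses are Poisson with log link, there is a normal random intercept, normal covariates carry normal random slopes, and one further bounded covariate has only a fixed effect. We assume that $m$ grows as a power of $n$, and that the largest eigenvalue $\lambda$ of the product of the covariate and random slope covariance matrices exceeds one. The optimal rate is then a strictly larger power of $N$, and we compute its exponent in each of four regimes. For $m=n$ the rate is $N^{\sqrt\lambda/2+o(1)}$. We prove a sharp local minimax lower bound for all estimators, given by a normal scale-mixture whose precision is positive stable or constant. Penalized quasi-likelihood attains the bound when the growth exponent of $m$ is below an explicit threshold, and an example shows that it can fail above the threshold. A randomized weighted least squares estimator attains the bound for every growth exponent.

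**Keywords:** clustered data; minimax lower bound; normal scale-mixture; penalized quasi-likelihood; stable distribution.

## 1 Introduction

Generalized linear mixed models (GLMMs) are a standard tool for clustered counts, and penalized quasi-likelihood (PQL; Breslow and Clayton, 1993) is among the cheapest ways to fit them. Ning, Hui and Welsh (2024) obtained the limiting distribution of the PQL estimator when the number of clusters $m$ and the cluster size $n$ both diverge. Their main theorems concern *partnered* fixed effects, whose covariates also carry a random effect. Unconditionally, these are estimated at the rate $m^{1/2}$. For *unpartnered* fixed effects, they showed that the rate improves to $N^{1/2}=(mn)^{1/2}$ in special cases of linear mixed models and generalized linear models. They left the rate in GLMMs as an open problem.

Related work also arrives at $N^{1/2}$. Lyu and Welsh (2022) obtained this rate for within-cluster coefficients in linear mixed models. Jiang, Wand and Bhaskaran (2022) obtained it for maximum likelihood in GLMMs, under moment conditions and $n/m\to0$, and Maestrini, Bhaskaran and Wand (2024) refined their result. Gao, Mo and Lyu (2026) removed the restriction on relative growth for random intercept models whose linear predictors stay in a compact set. In all of these results, the average information per observation is bounded.

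That property fails in an ordinary setting. The Poisson simulations of Ning et al. (2024) attach standard normal random slopes to normal covariates. The linear predictor then contains products of normal variables, and for their parameter values the response has infinite marginal mean. This suggests that an unpartnered effect in such a design can be estimated faster than $N^{1/2}$. It does not say how much faster, because the random effects of a cluster can absorb its largest counts.

In this article, we find the optimal rate for designs of this type, with one bounded unpartnered covariate and $m$ growing as a power of $n$. Let $\lambda>1$ be the largest eigenvalue of the product of the covariate and random slope covariance matrices, and let $k$ be one more than the number of random effects per cluster. Up to a factor $n^{o(1)}$, the square of the optimal rate is one of
$$
m^{\lambda}n,\qquad \exp\{2(\lambda\ln m\ln n)^{1/2}\},\qquad mn^{\lambda},\qquad (mn^{k})^{\sqrt{\lambda/k}},
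$$
according to the values of $\lambda$, $k$ and $\ln m/\ln n$. Each exceeds $N$ by a power of $n$. Our lower bound applies to every estimator and is exact at the level of the limiting distribution. This distribution is a normal scale-mixture, the type of limit that Ning et al. (2024) found for the prediction gap of the random effects. We also identify the growth exponent of $m$ below which PQL attains the bound, and above which it need not.

The probabilistic mechanism is related to the random energy model of Derrida (1981). Bovier, Kurkova and Löwe (2002) and Ben Arous, Bogachev and Molchanov (2005) proved that sums of random exponentials have stable limits whose index depends on the number of terms. In our problem each cluster has its own random temperature, and it contributes a weighted residual sum of squares in place of a sum of weights. The number $k$ enters for this reason. Poisson regression with normal covariates and no random effects is studied by Lerasle and Roche (2026); there the information per observation is finite.

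Section 2 defines the model. Section 3 gives the growth of the information and the lower bound, and Section 4 gives estimators that attain it. Section 5 specializes the results to the motivating design, and Section 6 discusses their scope. All proofs are in the supplementary material.

## 2 Poisson Mixed Models with an Unpartnered Fixed Effect

For $i=1,\ldots,m$ and $j=1,\ldots,n$, we observe a count $y_{ij}$, a vector $x_{ij}\in\mathbb R^d$ with $d\ge1$, and a scalar $u_{ij}$. Write $z_{ij}=(1,x_{ij}^\top)^\top$, $p=d+1$ and $k=p+1$. A dot marks a true value. Given the covariates and random effects, the counts are independent Poisson variables with means $\dot\mu_{ij}$, where
$$
\ln\dot\mu_{ij}=z_{ij}^\top(\dot\beta+\dot b_i)+\dot\gamma u_{ij},\qquad \dot b_i\overset{i.i.d.}{\sim}N(0,\dot G).
\tag{1}
$$
The $p\times p$ matrix $\dot G$ is positive definite, and $\dot G_s$ denotes its $d\times d$ block for the slopes. The coefficients $\beta$ are partnered. The parameter of interest is the unpartnered coefficient $\gamma$.

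For a working covariance matrix $\hat G$, the PQL estimator maximizes
$$
Q(\beta,\gamma,b)=\sum_{i,j}(y_{ij}\eta_{ij}-e^{\eta_{ij}})-\frac12\sum_i b_i^\top\hat G^{-1}b_i,
\qquad \eta_{ij}=z_{ij}^\top(\beta+b_i)+\gamma u_{ij}.
\tag{2}
$$
We denote its $\gamma$ component by $\hat\gamma$, and set $\hat\gamma=\infty$ if there is no maximizer.

All results are unconditional on the covariates and random effects. The true parameters and the covariate distribution do not change with $n$, except where local alternatives are specified. We use the following conditions.

**(C1)** The pairs $(x_{ij},u_{ij})$ are i.i.d. and independent of the random effects. We have $x_{ij}\sim N(0,\Sigma)$ with $\Sigma$ positive definite. For some constant $C_0$, almost surely $|u_{ij}|\le C_0$ and $\operatorname{Var}(u_{ij}\mid x_{ij})\ge C_0^{-1}$.

**(C2)** The largest eigenvalue $\lambda$ of $\Sigma\dot G_s$ satisfies $\lambda>1$.

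**(C3)** As $n\to\infty$, $\ln m/\ln n\to\kappa\in(0,\infty)$.

**(C4)** The matrix $\hat G$, which may depend on the data, is positive definite with $\hat G^{-1}=O_p(1)$.

Condition (C1) covers a treatment indicator whose assignment probability is bounded away from zero and one. Condition (C4) is needed only for PQL.

The threshold in (C2) cannot be lowered. If $\lambda<1$, then $E(\dot\mu_{ij})<\infty$. The Kullback–Leibler divergence between $\dot\gamma$ and $\dot\gamma+N^{-1/2}$ is then bounded, even when the random effects are observed. Hence no estimator has error $o_p(N^{-1/2})$ under both values.

## 3 The Optimal Rate

Define
$$
J_i=\min_{c\in\mathbb R^p}\sum_{j=1}^n\dot\mu_{ij}(u_{ij}-c^\top z_{ij})^2,\qquad J=\sum_{i=1}^mJ_i .
\tag{3}
$$
This is the information about $\gamma$ that remains after the coefficients of each cluster are profiled out. Let $a_n>0$ solve
$$
m\,E\{1-\exp(-J_1/a_n)\}=1 .
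$$
The solution exists and is unique for large $n$, as shown in the proof of Theorem 1.

Put $\bar\alpha=\min\{1,(k/\lambda)^{1/2}\}$. Let $\alpha$ be the point of the interval $[1/\lambda,\bar\alpha]$ nearest to $(\kappa/\lambda)^{1/2}$, and set
$$
\tau=\kappa/\alpha+\lambda\alpha .
\tag{4}
$$
Let $S_\alpha$ be a positive random variable with $E(e^{-wS_\alpha})=\exp(-w^\alpha)$ for $w\ge0$. It is positive stable if $\alpha<1$, and $S_1=1$. Let $W\sim N(0,1)$ be independent of $S_\alpha$.

### 3.1 Growth of the Information

**Theorem 1.** *Under Conditions (C1)–(C3), we have $a_n=n^{\tau+o(1)}$ and $J/a_n\overset{D}{\to}S_\alpha$.*

Note that $\tau-(1+\kappa)=\kappa(1/\alpha-1)+(\lambda\alpha-1)$. Both terms are nonnegative, and they cannot both vanish when $\lambda>1$. Thus $a_n/N$ grows as a power of $n$. Table 1 lists the four cases, whose formulas agree on common boundaries.

**Table 1.** The four regimes.

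| Regime | Range | $\alpha$ | $a_n$, up to a factor $n^{o(1)}$ |
|---|---|---|---|
| I | $\kappa\le1/\lambda$ | $1/\lambda$ | $m^\lambda n$ |
| II | $1/\lambda\le\kappa\le\min(\lambda,k)$ | $(\kappa/\lambda)^{1/2}$ | $\exp\{2(\lambda\ln m\ln n)^{1/2}\}$ |
| III | $\lambda\le k$ and $\kappa\ge\lambda$ | $1$ | $mn^\lambda$ |
| IV | $\lambda\ge k$ and $\kappa\ge k$ | $(k/\lambda)^{1/2}$ | $(mn^k)^{\sqrt{\lambda/k}}$ |

Informally, the regimes differ in where the information lies. In Regime I it comes from the few clusters with the steepest slopes, and from many observations in each. In Regime II these slopes are so steep that only the most extreme covariate values in those clusters matter. In Regime III many such clusters contribute, which restores a law of large numbers. In Regime IV the information comes from rare clusters containing $k$ exceptionally large covariate values. Fewer than $k$ such observations can be fitted exactly by the $p$ random effects. Consequently, in this regime the number of random effects changes the exponent of the rate.

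### 3.2 Lower Bound

The quantity $J$ makes no use of the distribution of the random effects, so an estimator that exploits this distribution might conceivably do better. The next result rules this out. Write $P_\gamma$ for the distribution of the data when $\dot\gamma$ in (1) is replaced by $\gamma$.

**Theorem 2.** *Assume Conditions (C1)–(C3). Let $\check\gamma$ be any sequence of estimators, possibly randomized, and possibly using knowledge of $\dot\beta$, $\dot G$ and the covariate distribution. Then for every $\delta>0$,*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|\gamma-\dot\gamma|\le Ma_n^{-1/2}}P_\gamma\big(a_n^{1/2}|\check\gamma-\gamma|>\delta\big)\ \ge\ P\big(S_\alpha^{-1/2}|W|>\delta\big).
$$

The bound has the form familiar from locally asymptotically mixed normal models (Jeganathan, 1982; Le Cam and Yang, 2000). Our proof avoids the marginal likelihood. It constructs a more informative experiment that has an explicit likelihood and asymptotically the same information $J$.

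We call $\check\gamma$ *efficient* if
$$
a_n^{1/2}(\check\gamma-\gamma_n)\overset{D}{\to}S_\alpha^{-1/2}W\quad\text{under }P_{\gamma_n},
$$
for every sequence $\gamma_n=\dot\gamma+O(a_n^{-1/2})$. An efficient estimator attains equality in Theorem 2 for every $\delta$. Its limit is normal exactly when $\alpha=1$.

## 4 Attaining the Bound

### 4.1 Penalized Quasi-Likelihood

Let $\hat J$ be (3) computed with the fitted PQL means, and define
$$
\kappa^*=\begin{cases}
\lambda, & 1<\lambda\le k,\\
k/\{2(k/\lambda)^{1/2}-1\}, & k<\lambda<4k,\\
\infty, & \lambda\ge4k .
\end{cases}
$$

**Theorem 3.**

*(a) Assume Conditions (C1)–(C4) and $\kappa<\kappa^*$. Then $\hat\gamma$ is efficient, and $\hat J^{1/2}(\hat\gamma-\dot\gamma)\overset{D}{\to}N(0,1)$.*

*(b) Let $\dot\beta$, $\dot G$ and $\Sigma$ be arbitrary subject to (C2), and assume (C3) with $\kappa>\kappa^*$. There is a covariate distribution satisfying (C1), with $u_{ij}$ binary, for which the following holds. If $\dot\gamma=0$ and $\hat G=\dot G$, then $a_n^{1/2}|\hat\gamma-\dot\gamma|\overset{P}{\to}\infty$.*

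The inequality $\kappa<\kappa^*$ is equivalent to $2\kappa<\tau$. It compares a score bias of order $m$ with a score standard deviation of order $a_n^{1/2}$. When $a_n$ has order $N$, the same comparison gives the usual condition $m/n\to0$ for problems with incidental parameters (Li, Lindsay and Waterman, 2003; Hahn and Newey, 2004). Here $\kappa^*$ always exceeds one, and for $\lambda\ge4k$ PQL is efficient at every polynomial growth rate. Under part (a), Wald intervals based on $\hat J$ are valid without knowledge of the regime.

### 4.2 A Weighted Least Squares Estimator

To cover every $\kappa$, we use the fact that almost all the information is carried by very large counts. Let $L=\ln n$. Split each count by drawing $y'_{ij}\sim\operatorname{Binomial}(y_{ij},1/L)$ independently and setting $y''_{ij}=y_{ij}-y'_{ij}$. Define
$$
w_{ij}=L\,y'_{ij}\,1(y'_{ij}\ge L^2),\qquad \mathcal H(y)=\sum_{l=1}^y\frac1l,\qquad \mathcal H(0)=0 .
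$$
Regress $\mathcal H(y''_{ij})$ on $u_{ij}$ and $z_{ij}$ by least squares with weights $w_{ij}$, using a separate coefficient vector for $z_{ij}$ in each cluster. Let $\tilde\gamma$ be the coefficient of $u_{ij}$, and let $\tilde J$ be (3) with $w_{ij}$ in place of $\dot\mu_{ij}$. Set $\tilde\gamma=0$ if $\tilde J=0$.

**Theorem 4.** *Under Conditions (C1)–(C3), the estimator $\tilde\gamma$ is efficient, and $\tilde J^{1/2}(\tilde\gamma-\dot\gamma)\overset{D}{\to}N(0,1)$.*

Hence Theorem 2 is sharp in all four regimes. The estimator does not use $\lambda$, $\Sigma$ or $\dot G$. Its two ingredients are known. Poisson thinning makes the weights conditionally independent of the response (see, e.g., Neufeld et al., 2024). Harmonic numbers, or equivalently the digamma function, estimate the logarithm of a Poisson mean up to a constant and with exponentially small bias, as in entropy estimation (Grassberger, 1988).

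## 5 Example

The Poisson design of Ning et al. (2024, Section 5) has an intercept, three normal covariates and a Bernoulli covariate. The covariance matrix of the normal covariates has eigenvalues $3/2$, $1$ and $1/2$, and the random effects have identity covariance. Suppose the Bernoulli covariate is drawn independently of the others and its random slope is removed. We then obtain model (1) with $k=5$ and $\lambda=3/2$.

Up to factors $n^{o(1)}$, the optimal rate for its coefficient is $m^{3/4}n^{1/2}$ when $\kappa\le2/3$, and $m^{1/2}n^{3/4}$ when $\kappa\ge3/2$. For $m=n$ it is $N^{\sqrt6/4}\approx N^{0.612}$, and the limit is a non-normal scale-mixture with $\alpha=(2/3)^{1/2}$. PQL attains the bound whenever $\kappa<3/2$.

These conclusions do not contradict the theorems of Ning et al. (2024), which assume bounded covariates and a bounded variance function. They show that the $N^{1/2}$ theory for unpartnered effects does not extend to this design.

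## 6 Discussion

For model (1) under Conditions (C1)–(C3), we have determined the optimal rate exponent and the optimal limiting distribution for an unpartnered fixed effect. The exponent depends on the random slope covariance and on the relative growth of $m$ and $n$. In Regime IV it also depends on the number of random effects.

The results have several limits. They concern one unpartnered coefficient and equal cluster sizes, and the exponents rely on the normal tails of the covariates and random effects. The normalizer $a_n$ is defined exactly, but we have evaluated it only up to a factor $n^{o(1)}$. Theorem 3 does not cover $\kappa=\kappa^*$, and part (b) is an example, not a statement about every design or working matrix. We have not studied finite sample accuracy. Finally, the gain over $N^{1/2}$ comes from very large counts, so it depends on the Poisson model holding for them.

---

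# Supplementary Material

We omit the dots on true values and write $L=\ln n$. Replacing $x_{ij}$ by $\Sigma^{-1/2}x_{ij}$, and transforming the coefficients and covariance matrices accordingly, leaves $J$, $\hat\gamma$ and $\tilde\gamma$ unchanged. We therefore take $\Sigma=I_d$, so that $\lambda$ is the largest eigenvalue of $G_s$.

We write $X\lesssim Y$ if $X\le n^{o(1)}Y$, where the $o(1)$ term is deterministic and uniform over the clusters and outcomes under consideration. In particular, powers of $L$ and factors $\exp\{O(L^{1/2})\}$ are $\lesssim1$. All statements are for sufficiently large $n$.

## S1 Bounds for a Single Cluster

Fix a cluster $i$, and omit its index except on $J_i$ and related quantities. Let $b_s$ be the slope part of $b$, and put
$$
q=b^\top G^{-1}b,\quad \rho=\Big(\frac{q}{2L}\Big)^{1/2},\quad t=\frac{\|b_s\|}{(2L)^{1/2}},\quad \nu=\frac{b_s}{\|b_s\|},\quad \xi_j=\frac{\nu^\top x_j}{(2L)^{1/2}} .
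$$
The Cauchy–Schwarz inequality gives $t\le\lambda^{1/2}\rho$. Relabel the observations so that $\xi_1\ge\cdots\ge\xi_n$, and let $s_l=\max(1,\xi_l)$ for $l\le k$.

For $2\le l\le p$, let $V_l$ be the $(l-1)$-dimensional volume of the parallelepiped spanned by $x_2-x_1,\ldots,x_l-x_1$. Set $V_0=V_1=1$. Then $V_l/V_{l-1}$ is the distance from $x_l$ to the affine hull of $x_1,\ldots,x_{l-1}$. We measure near-collinearity of the leading observations by
$$
v=\max\{0,-L^{-1}\ln(V_{p-1}V_p)\}.
$$
The *profile* of the cluster is $\omega=(\rho,t,s_1,\ldots,s_k,v)$. Define
$$
g_t(\sigma)=(1-\sigma^2)_++2t\sigma,\qquad f(t,s)=\max_{\sigma\le s}g_t(\sigma),
$$
$$
\Psi(\omega)=\min\Big\{f(t,s_1),\ v+\frac{f(t,s_p)+f(t,s_k)}2\Big\},\qquad
I(\omega)=\rho^2+\sum_{l=1}^k(s_l^2-1)+v .
$$
For $s\ge1$ we have $f(t,s)=\max\{f(t,1),2ts\}\ge1$. We will show that $n^{\Psi}$ bounds the information of a cluster with a given profile, and that $n^{-I}$ bounds its probability.

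### S1.1 Probability of a Profile

Let $K=4\kappa+8$, and tile $\mathbb R^d$ by unit cubes. Let $\mathcal E_0$ be the event on which both of the following hold:

- $q\le KL$ and $\max_j\|x_j\|^2\le KL$.
- Each cube meeting the ball $\{\|x\|^2\le KL\}$ contains between $\bar n/2-L^2$ and $2\bar n+L^2$ of the $x_j$, where $\bar n$ is its expected count.

Let $\mathcal E=\mathcal E_0\cap\{v\le K\}$. On $\mathcal E$, the profile lies in the compact set
$$
\Omega=\{0\le t\le\lambda^{1/2}\rho,\ \rho\le K,\ K\ge s_1\ge\cdots\ge s_k\ge1,\ 0\le v\le K\}.
$$

The cube containing a point $x$ of the ball has $\bar n=n^{1-\|x\|^2/(2L)+o(1)}$. Apply this at $x=\sigma(2L)^{1/2}\nu$ for each fixed $\sigma\in[0,1)$. It follows that $\xi_k\ge1-o(1)$ on $\mathcal E_0$. Thus, on $\mathcal E_0$,
$$
\xi_l=s_l+o(1)\ \ (l\le k),\qquad b^\top z_j=\{2t\xi_j+o(1)\}L,\qquad \mu_j=n^{2t\xi_j+o(1)} .
\tag{S1}
$$

**Lemma 1.** *We have $P(\mathcal E^c)\le n^{-2\kappa-2}$. For every closed $\mathcal C\subset\Omega$ and continuous $\Phi:\Omega\to\mathbb R$,*
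$$
E\{n^{\Phi(\omega)};\ \mathcal E,\ \omega\in\mathcal C\}\lesssim n^{\max_{\mathcal C}(\Phi-I)} .
$$

*Proof.* Fix $\rho^\circ,v^\circ\ge0$ and $s_1^\circ,\ldots,s_k^\circ\ge1$. We first show that
$$
P(\mathcal E_0,\ \rho\ge\rho^\circ,\ s_l\ge s_l^\circ\text{ for all }l,\ v\ge v^\circ)\lesssim n^{-\rho^{\circ2}-\sum_l(s_l^{\circ2}-1)-v^\circ}.
\tag{S2}
$$
Since $q\sim\chi^2_p$, we have $P(\rho\ge\rho^\circ)\lesssim n^{-\rho^{\circ2}}$. Condition on $b$, and take a union bound over the at most $n^k$ ordered choices of the leading observations. By (S1), their joint density is $\lesssim n^{-\sum_ls_l^{\circ2}}$ on the region concerned.

It remains to bound the Lebesgue measure of that region. Write
$$
V_{p-1}V_p=\frac{V_p}{V_{p-1}}\prod_{l=2}^{p-1}\Big(\frac{V_l}{V_{l-1}}\Big)^2 .
$$
The first ratio is the distance from $x_p$ to an affine subspace of codimension one. The other ratios are distances to affine subspaces of codimension at least two. Fix $\epsilon\in(0,1)$ and integrate over $x_p,x_{p-1},\ldots$ in turn, with each point restricted to the ball. The integral of $(V_{p-1}V_p)^{-(1-\epsilon)}$ is then at most a power of $L$. By Markov's inequality, the measure of $\{v\ge v^\circ\}$ is $\lesssim n^{-(1-\epsilon)v^\circ}$. Letting $\epsilon\to0$ proves (S2).

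The exponential Markov inequality, with parameter $\pm1$, shows that each cube count violates its bounds with probability at most $2e^{-L^2}$. Together with chi-squared tail bounds, this gives $P(\mathcal E_0^c)\lesssim n^{1-K/2}$. Also, (S2) gives $P(\mathcal E_0\setminus\mathcal E)\lesssim n^{-K}$. This proves the first claim.

For the second claim, cover $\mathcal C$ by finitely many boxes of side $\epsilon$ and apply (S2) at their lower corners. Then let $\epsilon\to0$, using the uniform continuity of $\Phi$ and $I$. ∎

### S1.2 Information for a Given Profile

Let $c_i$ be the minimizer in (3), and put $r_j=u_j-c_i^\top z_j$ and $H=\sum_j\mu_jz_jz_j^\top$. For a set $A$ of observations, define
$$
J_i(A)=\min_c\sum_{j\in A}\mu_j(u_j-c^\top z_j)^2,\qquad
J_i^+=\min_c\Big\{\sum_{j=1}^n\mu_j(u_j-c^\top z_j)^2+n\|c\|^2\Big\}.
$$
Then $J_i(A)\le J_i\le J_i^+$. Let $\rho_0=(4K\lambda^{1/2})^{-1}$.

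**Lemma 2.** *The following hold on $\mathcal E$.*

*(a) For every nonempty set $B$ of observations, $\sum_{j\in B}\mu_j\lesssim\max_{j\in B}n^{g_t(\xi_j)}$.*

*(b) Fix $\sigma\in[0,1)$. The sum of $\mu_jz_jz_j^\top$ over those $j$ with $\|x_j-\sigma(2L)^{1/2}\nu\|\le1+2d^{1/2}$ has smallest eigenvalue $\gtrsim n^{g_t(\sigma)}$. Consequently, the smallest eigenvalue of $H$ is $\gtrsim n^{f(t,1)}\ge n$.*

*(c) $J_i^+\lesssim n^{\Psi(\omega)}$.*

*(d) $\|c_i\|\lesssim n^v$. If $\rho\le\rho_0$, then $\|c_i\|\lesssim1$.*

*Proof.* (a) The cube containing $x_j$ holds $\lesssim n^{(1-\xi_j^2)_+}$ observations, each with mean $n^{2t\xi_j+o(1)}$. There are $\lesssim1$ occupied cubes.

(b) Let $x^\circ=\sigma(2L)^{1/2}\nu$ and $z^\circ=(1,x^{\circ\top})^\top$. Take any $c\in\mathbb R^p$, with slope part $c_s$. Move from $x^\circ$ a distance $1+d^{1/2}$ along $\pm c_s$, choosing the sign that increases $|c^\top z|$. If $c_s=0$, stay at $x^\circ$. Throughout the cube containing the resulting point,
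$$
|c^\top z|\ge|c^\top z^\circ|+\|c_s\|\gtrsim\|c\| .
$$
This cube lies within distance $1+2d^{1/2}$ of $x^\circ$. It contains $\gtrsim n^{1-\sigma^2}$ observations, each with mean $n^{2t\sigma+o(1)}$. This proves the first assertion. The second follows by taking $\sigma$ in an arbitrarily fine finite grid.

(c) Taking $c=0$ and using (a) gives $J_i^+\lesssim n^{f(t,s_1)}$. For $l\le p$, let $Z_l$ be the matrix with rows $z_1^\top,\ldots,z_l^\top$. The vectors $z_j-z_1$ have first coordinate zero, while $z_1$ has first coordinate one. Hence
$$
\det(Z_lZ_l^\top)\ge V_l^2 .
\tag{S3}
$$
All singular values of $Z_l$ are $\lesssim1$, so the smallest is $\gtrsim V_l$. Thus some $c$ with $\|c\|\lesssim1/V_l$ fits $u_1,\ldots,u_l$ exactly. Since $V_l\lesssim1$, this choice gives
$$
J_i^+\lesssim V_l^{-2}\Big(n+\sum_{j>l}\mu_j\Big)\lesssim V_l^{-2}n^{f(t,s_{l+1})}.
$$
The geometric mean of these bounds for $l=p-1$ and $l=p$ completes the proof of (c).

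(d) By Cramer's rule and the Cauchy–Binet formula, each coordinate of $c_i$ has the form
$$
\frac{\sum_T\mu_T\det(Z_T)\det(Z_T')}{\det H},\qquad\text{where}\quad \det H=\sum_T\mu_T\det(Z_T)^2 .
$$
Here $T$ ranges over sets of $p$ observations, $\mu_T=\prod_{j\in T}\mu_j$, and $Z_T$ has rows $z_j^\top$ for $j\in T$. The matrix $Z_T'$ is $Z_T$ with one column replaced by the $u_j$. Since $|\det Z_T'|\lesssim1$, the Cauchy–Schwarz inequality gives $\|c_i\|^2\lesssim\sum_T\mu_T/\det H$. By (a),
$$
\sum_T\mu_T\le\prod_{l=1}^p\sum_{j\ge l}\mu_j\lesssim n^{\sum_{l\le p}f(t,s_l)} .
$$

Let $l_0$ be the number of $l\le p$ with $2ts_l>f(t,1)$. For $l\le l_0$ we have $\mu_l=n^{f(t,s_l)+o(1)}$. For $l_0<l\le p$ we have $f(t,s_l)=f(t,1)$. By (b),
$$
2H\succeq\sum_{l\le l_0}\mu_lz_lz_l^\top+n^{f(t,1)-o(1)}I_p .
$$
The first matrix on the right has rank $l_0$. By (S3), the product of its nonzero eigenvalues is at least $\mu_1\cdots\mu_{l_0}V_{l_0}^2$. Therefore $\det H\gtrsim V_{l_0}^2\,n^{\sum_{l\le p}f(t,s_l)}$, and
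$$
\|c_i\|\lesssim1/V_{l_0}\lesssim1/V_p\lesssim n^v .
$$
If $\rho\le\rho_0$, then $2ts_1\le1/2<f(t,1)$. In that case $l_0=0$, so $\|c_i\|\lesssim1$. ∎

### S1.3 The Dominant Profiles

Define $\Xi(\omega)=\kappa+\min\{0,\Psi(\omega)-\tau\}-I(\omega)$ and $\sigma_0=\min\{1,(\kappa\lambda)^{1/2}\}$.

**Lemma 3.** *On $\Omega$,*
$$
\Xi\le\kappa+\alpha(\Psi-\tau)-I\le0 .
\tag{S4}
$$
*If $\Xi(\omega)=0$, then $v=0$ and $s_1=\cdots=s_k=s$ for some $s$. Moreover, $g_t$ has a unique maximizer $\sigma$ on $(-\infty,s]$, and*
$$
\Psi(\omega)=g_t(\sigma)>1,\qquad \rho=\alpha\lambda^{1/2}\sigma,\qquad t=\alpha\lambda\sigma,\qquad \sigma\ge\sigma_0 .
$$
*Finally, either $\sigma<1$ or $\sigma=s$.*

*Proof.* The first inequality in (S4) holds because $0<\alpha\le1$. By (4), the second is equivalent to $\alpha\Psi\le\lambda\alpha^2+I$.

For $s\ge1$ and $0\le\sigma\le s$, completing the square gives
$$
\lambda\alpha^2+\rho^2+k(s^2-1)-\alpha g_t(\sigma)
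=2\alpha\sigma(\lambda^{1/2}\rho-t)+(\rho-\alpha\lambda^{1/2}\sigma)^2+R,
\tag{S5}
$$
where
$$
R=\begin{cases}
\alpha(\lambda\alpha-1)(1-\sigma^2)+k(s^2-1), & \sigma\le1,\\
(k-\lambda\alpha^2)(\sigma^2-1)+k(s^2-\sigma^2), & \sigma\ge1 .
\end{cases}
$$
Every term on the right is nonnegative, because $\lambda\alpha\ge1$ and $\lambda\alpha^2\le k$. Maximizers of $g_t$ are nonnegative, since $g_t(\sigma)<g_t(0)=1$ for $\sigma<0$. Hence
$$
\alpha f(t,s)\le\lambda\alpha^2+\rho^2+k(s^2-1).
\tag{S6}
$$
Also, since $k=p+1\ge3$,
$$
\sum_{l=1}^ks_l^2-\frac k2(s_p^2+s_k^2)=\sum_{l<p}(s_l^2-s_p^2)+\Big(\frac k2-1\Big)(s_p^2-s_k^2)\ge0,
$$
with equality only when all the $s_l$ are equal. Averaging (S6) over $s=s_p$ and $s=s_k$, and using $\alpha v\le v$, proves (S4).

Now suppose $\Xi(\omega)=0$. Then all the $s_l$ equal a common value $s$, so $\Psi=f(t,s)$. Inequality (S6) gives $\alpha\Psi\le\lambda\alpha^2+I-v$, which forces $v=0$. Every term on the right of (S5) must vanish at any maximizer $\sigma$. In particular $\sigma=\rho/(\alpha\lambda^{1/2})$, so the maximizer is unique. If $\sigma>0$, we also obtain $t=\lambda^{1/2}\rho=\alpha\lambda\sigma$.

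If $\sigma\ge1$, then $R=0$ gives $\sigma=s$. If $\sigma<1$, then $R=0$ gives $\alpha=1/\lambda<1$. Equality in the first inequality of (S4) then requires $\Psi=\tau=1+\kappa\lambda$. Hence $\sigma>0$, $t=\sigma$ and $1+\sigma^2=1+\kappa\lambda$. In both cases $\sigma\ge\sigma_0>0$, and uniqueness gives $g_t(\sigma)>g_t(0)=1$. ∎

At a dominant profile, $\alpha\cdot2t\sigma=2\rho^2$. By (S1), the observations with $\xi_j$ near $\sigma$ therefore satisfy $\alpha b^\top z_j\approx q$. This motivates the following definition. For $\epsilon\in(0,1)$, let
$$
A_i=\{j:\ b^\top z_j\ge\sigma_0^2L,\ \ |\alpha b^\top z_j-q|\le\epsilon q\}.
$$

**Lemma 4.** *For each $\epsilon\in(0,1)$, there is an $\eta>0$ such that*
$$
m\,E\min\big[1,\ n^{-\tau}\{J_i^+-J_i(A_i)\}\big]\le n^{-\eta}.
$$

*Proof.* Let $\Omega^*=\{\omega\in\Omega:\Xi(\omega)=0\}$. We claim that for some $\delta>0$ and all large $n$,
$$
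J_i^+-J_i(A_i)\le n^{\Psi(\omega)-\delta}\quad\text{on }\mathcal E\cap\{\operatorname{dist}(\omega,\Omega^*)<\delta\}.
\tag{S7}
$$
Suppose not. By compactness, there is a sequence of outcomes in $\mathcal E$, with $n\to\infty$, whose profiles converge to some $\omega^*\in\Omega^*$ and for which $J_i^+-J_i(A_i)\ge n^{\Psi^*-o(1)}$. Here $\Psi^*=\Psi(\omega^*)$. Take $\sigma$ and $s$ from Lemma 3 at $\omega^*$. The following bounds are along this sequence.

At $\omega^*$ we have $2\alpha t\sigma=2\rho^2>0$ and $2t\sigma\ge2\sigma_0^2$. By (S1), the set $A_i$ eventually contains every $j$ with $\xi_j$ in a fixed neighbourhood of $\sigma$. All $\xi_j$ are at most $s+o(1)$, the maximizer $\sigma$ is unique, and $\Psi^*>1$. Lemma 2(a) therefore gives, for some $\delta'>0$,
$$
n+\sum_{j\notin A_i}\mu_j\lesssim n^{\Psi^*-\delta'},\qquad \sum_j\mu_j\lesssim n^{\Psi^*}.
$$

Next, the matrix $H_A=\sum_{j\in A_i}\mu_jz_jz_j^\top$ has smallest eigenvalue $\gtrsim n^{\Psi^*}$. If $\sigma<1$, this follows from Lemma 2(b). If $\sigma=s$, then the first $p$ observations lie in $A_i$ and have means $n^{\Psi^*+o(1)}$. Since $v\to0$, we also have $V_p\gtrsim1$, and the bound follows from (S3).

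Let $c_A$ attain $J_i(A_i)$. Least squares is a projection, so
$$
c_A^\top H_Ac_A\le\sum_{j\in A_i}\mu_ju_j^2\lesssim n^{\Psi^*}.
$$
Hence $\|c_A\|\lesssim1$. Using $c_A$ in the definition of $J_i^+$ gives $J_i^+-J_i(A_i)\lesssim n^{\Psi^*-\delta'}$. This contradiction proves (S7).

Now split the expectation in the lemma into three parts.

- The event $\mathcal E^c$ contributes at most $mn^{-2\kappa-2}$.
- On $\mathcal E\cap\{\operatorname{dist}(\omega,\Omega^*)\ge\delta\}$, Lemmas 1 and 2(c) give a contribution $\lesssim n^{\max\Xi}$. The maximum is over a compact set on which $\Xi<0$.
- On the rest of $\mathcal E$, use (S7) and $\min(1,x)\le x^\alpha$. By Lemma 1 and (S4), the contribution is $\lesssim n^{-\alpha\delta}$.

Each part is bounded by a negative power of $n$. ∎

## S2 Proofs of the Main Results

### S2.1 Proof of Theorem 1

*Step 1: upper bound on $a_n$.* Fix $\delta>0$. Since $1-e^{-x}\le x^\alpha$, Lemmas 1–3 give
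$$
mE\{1-\exp(-J_i/n^{\tau+\delta})\}\le mP(\mathcal E^c)+n^{-\alpha\delta+o(1)}\to0 .
\tag{S8}
$$

*Step 2: lower bound on $a_n$.* Set $\sigma=(\kappa\lambda)^{1/2}$ in Regime I, $\sigma=1$ in Regimes II and III, and $\sigma=\{(\kappa+k)/(2k)\}^{1/2}$ in Regime IV. Put
$$
g^\circ=(1-\sigma^2)_++2\alpha\lambda\sigma^2,\qquad I^\circ=\lambda\alpha^2\sigma^2+k(\sigma^2-1)_+ .
$$
Substitution shows that $(g^\circ,I^\circ)$ equals $(\tau,\kappa)$ in Regimes I, II and IV, and $(2\lambda,\lambda)$ in Regime III. In all cases,
$$
\kappa-I^\circ=\tau-g^\circ\ge0 .
\tag{S9}
$$

Choose $\epsilon\in(0,1)$ with $2\epsilon\alpha\lambda\sigma^2<\delta$. Considering the leading eigenvector of $G_s$ shows that
$$
P\{t\ge(1-\epsilon)\alpha\lambda\sigma\}\gtrsim n^{-(1-\epsilon)\lambda\alpha^2\sigma^2}.
$$
Given $b$, the size of $B=\{j:\xi_j\ge\sigma\}$ is binomial, with success probability between $n^{-\sigma^2-o(1)}$ and $n^{-\sigma^2}$. If $\sigma<1$, then $|B|\gtrsim n^{1-\sigma^2}$ with probability tending to one. If $\sigma\ge1$, then $|B|=k$ with probability $\gtrsim n^{-k(\sigma^2-1)}$.

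Condition on $b$ and the $x_j$, and suppose $|B|\ge k$. Consider the unweighted residual sum of squares of $u_j$ on $z_j$ over $B$. By (C1), it is at most $C_0^2|B|$, and its mean is at least $(|B|-p)/C_0\ge|B|/(kC_0)$. It therefore exceeds $|B|/(2kC_0)$ with probability at least $1/(2kC_0^3)$.

Now $J_i$ is at least this residual sum of squares times $\min_{j\in B}\mu_j$. We use (S1) and discard $\mathcal E^c$, whose probability is negligible because $I^\circ\le\kappa$. This gives
$$
P(J_i\ge n^{g^\circ-\delta})\gtrsim n^{-I^\circ+\epsilon\lambda\alpha^2\sigma^2}.
$$
By (S9), it follows that
$$
mE\{1-\exp(-J_i/n^{\tau-\delta})\}\gtrsim n^{\epsilon\lambda\alpha^2\sigma^2}\to\infty .
$$
The function $a\mapsto mE(1-e^{-J_i/a})$ is continuous and strictly decreasing. The last display and (S8) show that $a_n$ exists, is unique, and equals $n^{\tau+o(1)}$.

*Step 3: the limiting distribution.* For $w>0$, let $X=wJ_i/a_n$ and $\varphi_n(w)=mE(1-e^{-X})$. The function $\varphi_n$ is increasing and concave, with $\varphi_n(0)=0$ and $\varphi_n(1)=1$. Hence
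$$
\min(1,w)\le\varphi_n(w)\le\max(1,w),\qquad w\varphi_n'(w)=mE(Xe^{-X})\le\varphi_n(w).
$$
The estimates below are uniform for $w$ in compact subsets of $(0,\infty)$.

For fixed covariates, $J_i$ is smooth in $b$, with gradient $\sum_j\mu_jr_j^2z_j$. Thus $1-e^{-X}$ is bounded and has a bounded gradient. Apply Gaussian integration by parts (Stein, 1981) with the vector field $b/(1+q)$. We obtain
$$
mE\Big\{e^{-X}\frac w{a_n}\sum_j\mu_jr_j^2\frac{b^\top z_j}{1+q}\Big\}
=mE\Big[(1-e^{-X})\Big\{\frac{q-p}{1+q}+\frac{2q}{(1+q)^2}\Big\}\Big].
\tag{S10}
$$

Fix $\epsilon\in(0,1)$, and put
$$
D=\frac w{a_n}\{J_i^+-J_i(A_i)\},\qquad X'=\frac w{a_n}\sum_{j\notin A_i}\mu_jr_j^2 .
$$
Lemma 4 and Step 2 give $mE\min(1,D)\lesssim n^{-\eta}$. Since $\sum_{j\in A_i}\mu_jr_j^2\ge J_i(A_i)$, we have $X'\le\min(X,D)$. Therefore $e^{-X}X'\le\min(1,D)$.

On $\mathcal E$ we have $\max_j|b^\top z_j|=O(L)$, so the terms with $j\notin A_i$ contribute $o(1)$ to the left side of (S10). On $\mathcal E^c$, their contribution is at most a constant times
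$$
m\{E\max_j\|z_j\|^2\}^{1/2}P(\mathcal E^c)^{1/2}=o(1).
$$
If $j\in A_i$, then $q\ge\alpha\sigma_0^2L/2$, and $\alpha b^\top z_j/(1+q)$ is within $\epsilon+o(1)$ of one. Hence the left side of (S10) equals
$$
\alpha^{-1}\{1+O(\epsilon)\}\,w\varphi_n'(w)+o(1).
$$

On the right side of (S10), the factor in braces is bounded. It equals $1+O(1/L)$ when $A_i$ is nonempty. When $A_i$ is empty, $1-e^{-X}\le\min(1,D)$. So the right side equals $\varphi_n(w)+o(1)$.

Since $\epsilon$ is arbitrary, $w\varphi_n'(w)/\varphi_n(w)\to\alpha$ locally uniformly. Integrating from $w=1$ gives $\varphi_n(w)\to w^\alpha$. By independence of the clusters,
$$
E(e^{-wJ/a_n})=\{1-\varphi_n(w)/m\}^m\to\exp(-w^\alpha).
$$
This proves the theorem. ∎

### S2.2 Three Consequences

First, let $J^+=\sum_iJ_i^+$, and define $A_i$ with $\epsilon=1/2$. The function $\min(1,x)$ is subadditive, so Lemma 4 gives $J^+-\sum_iJ_i(A_i)=o_p(a_n)$. Since $S_\alpha>0$ almost surely,
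$$
J^+/J\overset P\to1,\qquad \sum_iJ_i(A_i)\big/J\overset P\to1 .
\tag{S11}
$$
Also, $\mathcal E$ holds for all $m$ clusters with probability tending to one.

Second, replacing $\gamma$ by $\gamma_n=\gamma+O(a_n^{-1/2})$ multiplies every mean by $1+o(1)$, uniformly. Hence Lemma 2, the limit $J/a_n\overset D\to S_\alpha$ and (S11) remain valid with the same $a_n$. In the proofs of Theorems 3(a) and 4, the true value $\gamma$ may therefore be any such sequence.

Third, let $\mathcal F$ be a $\sigma$-field containing the covariates and random effects. Suppose that, given $\mathcal F$, the variables $Y_{ij}$ are independent Poisson with means $\bar Y_{ij}$. Let $\ell_{ij}$ be $\mathcal F$-measurable, with $\max|\ell_{ij}|\overset P\to0$ and $\sum\ell_{ij}^2\bar Y_{ij}\overset P\to1$. Then
$$
\Big(J/a_n,\ \sum_{i,j}\ell_{ij}(Y_{ij}-\bar Y_{ij})\Big)\overset D\to(S_\alpha,W).
\tag{S12}
$$
Indeed, the conditional characteristic function of the sum is $\exp\{\sum\bar Y_{ij}(e^{\mathrm iw\ell_{ij}}-1-\mathrm iw\ell_{ij})\}$, which tends to $e^{-w^2/2}$ in probability.

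### S2.3 Proof of Theorem 2

*Step 1: an enlarged experiment.* Let $\theta_i=\beta+b_i$. Obtain $\theta_i^*$ by adding independent $N(0,n^{-1/2}I_p)$ noise to $\theta_i$. Given the covariates and all the $\theta_i^*$, the $\theta_i$ are independent $N(\bar\theta_i,\Lambda^{-1})$. Here $\Lambda=G^{-1}+n^{1/2}I_p$, and $\bar\theta_i$ is a function of $\theta_i^*$.

Let $c_i^*$ minimize
$$
\sum_j\exp(z_{ij}^\top\theta_i^*+\gamma u_{ij})(u_{ij}-c^\top z_{ij})^2+c^\top\Lambda c,
$$
and put $r_{ij}^*=u_{ij}-c_i^{*\top}z_{ij}$. The weights here equal $\mu_{ij}\{1+o_p(1)\}$ uniformly, and $\Lambda\preceq nI_p$. Thus
$$
J\le\sum_{i,j}\mu_{ij}r_{ij}^{*2}\le\sum_{i,j}\mu_{ij}r_{ij}^{*2}+\sum_ic_i^{*\top}\Lambda c_i^*\le\{1+o_p(1)\}J^+ .
$$
By (S11) and $\Lambda\succeq n^{1/2}I_p$, it follows that
$$
\sum_{i,j}\mu_{ij}r_{ij}^{*2}=J+o_p(a_n),\qquad \sum_ic_i^{*\top}\Lambda c_i^*=o_p(a_n),\qquad \max_{i,j}|r_{ij}^*|=o_p(a_n^{1/2}).
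\tag{S13}
$$

When the parameter is $\gamma+\Delta$, reveal the $\theta_i^*$ and the vectors $\zeta_i=\theta_i+\Delta c_i^*$, in addition to the data. This defines a family of joint distributions whose data marginals are $P_{\gamma+\Delta}$. It suffices to prove the bound for this family.

*Step 2: its likelihood ratio.* The distribution of the covariates and the $\theta_i^*$ does not depend on $\Delta$. Given these, $\zeta_i\sim N(\bar\theta_i+\Delta c_i^*,\Lambda^{-1})$. Given also the $\zeta_i$, the count $y_{ij}$ has log mean $z_{ij}^\top\zeta_i+\gamma u_{ij}+\Delta r_{ij}^*$. Under $\Delta=0$, the log likelihood ratio of $\Delta$ to $0$ is therefore
$$
\sum_i\Big\{\Delta c_i^{*\top}\Lambda(\theta_i-\bar\theta_i)-\frac{\Delta^2}2c_i^{*\top}\Lambda c_i^*\Big\}
+\sum_{i,j}\big\{\Delta r_{ij}^*y_{ij}-\mu_{ij}(e^{\Delta r_{ij}^*}-1)\big\}.
$$

Take $\Delta=ha_n^{-1/2}$. The first sum is conditionally normal, and by (S13) its mean and variance are $o_p(1)$. By (S13) and a Taylor expansion, the second sum equals
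$$
\Delta\sum_{i,j}r_{ij}^*(y_{ij}-\mu_{ij})-\Delta^2J/2+o_p(1).
$$
By (S12), the likelihood ratios $\mathcal L_n(h)$ converge in distribution, jointly for finitely many $h$, to
$$
\mathcal L(h)=\exp(hS_\alpha^{1/2}W-h^2S_\alpha/2).
$$
Both $\mathcal L_n(h)$ and $\mathcal L(h)$ are nonnegative with mean one. Hence the $\mathcal L_n(h)$ are uniformly integrable.

*Step 3: the bound.* Fix $\delta'>\delta$ and an integer $R$. Let $h_l=2\delta'l$ for $l=1,\ldots,R$. The events
$$
B_l=\{|a_n^{1/2}(\check\gamma-\gamma)-h_l|\le\delta\}
$$
are disjoint. Therefore
$$
\sum_{l=1}^RP_{\gamma+h_la_n^{-1/2}}(B_l)\le E\max_l\mathcal L_n(h_l)\to E\max_l\mathcal L(h_l).
$$
With $\phi$ denoting the standard normal density, the limit equals
$$
E\int\max_l\phi(w-h_lS_\alpha^{1/2})\,dw=1+(R-1)P(|W|\le\delta'S_\alpha^{1/2}).
$$
So, for $M\ge2\delta'R$, the limit inferior in the theorem is at least $P(S_\alpha^{-1/2}|W|>\delta')-1/R$. Let $R\to\infty$ and $\delta'\downarrow\delta$. ∎

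### S2.4 Proof of Theorem 3

By (4), $\tau-2\kappa$ has the sign of $\lambda\alpha^2-\kappa(2\alpha-1)$. If $\kappa<\lambda\bar\alpha^2$, then $\lambda\alpha^2\ge\kappa$ and $\alpha<1$, so this quantity is positive. Otherwise $\alpha=\bar\alpha$. It follows that $2\kappa<\tau$ exactly when $\kappa<\kappa^*$, and $2\kappa>\tau$ exactly when $\kappa>\kappa^*$.

The first three steps below hold for every $\kappa$. Define
$$
\chi_i=H_i^{-1/2}\sum_jz_{ij}(y_{ij}-\mu_{ij}).
$$
On $\mathcal E$, each coordinate of $\chi_i$ has the form $\sum_j\ell_j(y_{ij}-\mu_{ij})$, where $\sum_j\ell_j^2\mu_{ij}=1$ and, by Lemma 2(b), $|\ell_j|\le1$. Its conditional moment generating function at $\pm1$ is therefore at most $e$. Consequently, with probability tending to one, $\mathcal E$ holds for every cluster and
$$
\max_i\|\chi_i\|\le L^2,\qquad \|\hat G^{-1}\|\le L,\qquad J^+\le La_n,\qquad \Big\|m^{-1}\sum_ib_i\Big\|\le Lm^{-1/2}.
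$$
The deterministic bounds below are on this event.

*Step 1: the fit for a given value of $\gamma$.* Fix $M>0$, and evaluate (2) at $\gamma+\Delta$ with $|\Delta|\le Ma_n^{-1/2}$. Parametrize $Q$ by a fixed effect $\beta'$ and cluster coefficients $\theta_i'$, so that the random effects are $\theta_i'-\beta'$. For now, fix $\beta'$ with $\|\beta'-\beta\|\le1$. The maximization then separates over clusters.

Let $c_i^+$ attain $J_i^+$, with residuals $r_{ij}^+$. Since $n\|c_i^+\|^2\le J^+$, both $\|\Delta c_i^+\|$ and $|\Delta r_{ij}^+|$ are $\lesssim n^{-1/2}$. Write $\theta_i'=\theta_i-\Delta c_i^++\psi$, where $\theta_i=\beta+b_i$. The linear predictor then differs from its true value by
$$
\delta_{ij}=z_{ij}^\top\psi+\Delta r_{ij}^+ .
$$

Consider the ellipsoid $\|H_i^{1/2}\psi\|\le9L^2$. By Lemma 2(b), on it we have $\|\psi\|\lesssim n^{-1/2}$ and $|\delta_{ij}|\lesssim n^{-1/2}$. Hence the Hessian in $\psi$ is $\preceq-H_i/2$ there. For any numbers $e_j$, the projection inequality gives
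$$
\Big\|H_i^{-1/2}\sum_j\mu_{ij}z_{ij}e_j\Big\|^2\le\sum_j\mu_{ij}e_j^2 .
\tag{S14}
$$
So the gradient at $\psi=0$, multiplied by $H_i^{-1/2}$, has norm at most
$$
\|\chi_i\|+2|\Delta|(J^+)^{1/2}+o(1)\le2L^2,
$$
where the $o(1)$ term comes from the penalty. On the boundary of the ellipsoid, the objective minus its value at $\psi=0$ is at most $18L^4-81L^4/4<0$. By strict concavity, the unique maximizer $\hat\theta_i(\beta')$ lies inside.

The map $\beta'\mapsto m^{-1}\sum_i\hat\theta_i(\beta')$ is continuous and sends the unit ball around $\beta$ into itself. By Brouwer's theorem it has a fixed point. This gives a stationary point of $Q$ for the given $\Delta$, which is its unique maximizer by strict concavity. At this maximizer, uniformly in $i$, $j$ and $\Delta$,
$$
|\delta_{ij}|\lesssim n^{-1/2},\qquad \|\hat b_i-b_i\|\lesssim m^{-1/2}+n^{-1/2}.
\tag{S15}
$$

*Step 2: curvature.* Let $\bar Q(\Delta)$ be the supremum of $Q$ over the remaining parameters. It is concave. By the implicit function theorem it is smooth on the interval above, and the Schur complement formula gives
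$$
-\bar Q''(\Delta)=\min_{c_0',\ldots,c_m'}\Big\{\sum_{i,j}\mu_{ij}e^{\delta_{ij}}(u_{ij}-z_{ij}^\top c_i')^2+\sum_{i=1}^m(c_i'-c_0')^\top\hat G^{-1}(c_i'-c_0')\Big\}.
$$
By (S15), this lies between $\{1-o(1)\}J$ and $\{1+o(1)\}J^+$. Using (S11), we obtain
$$
\bar Q'(\Delta)=\bar Q'(0)-J\Delta+o_p(a_n^{1/2})\quad\text{uniformly for }|\Delta|\le Ma_n^{-1/2}.
\tag{S16}
$$

*Step 3: the score at the true value.* At $\Delta=0$ we have $\delta_{ij}=z_{ij}^\top\psi_i$, and stationarity gives
$$
\sum_jz_{ij}(y_{ij}-\mu_{ij}e^{\delta_{ij}})=\hat G^{-1}\hat b_i .
\tag{S17}
$$
Also $\bar Q'(0)=\sum_{i,j}u_{ij}(y_{ij}-\mu_{ij}e^{\delta_{ij}})$. Substitute $u_{ij}=r_{ij}+c_i^\top z_{ij}$ and use $\sum_j\mu_{ij}r_{ij}z_{ij}=0$. This yields $\bar Q'(0)=U+\sum_iT_i$, where
$$
U=\sum_{i,j}r_{ij}(y_{ij}-\mu_{ij}),\qquad
T_i=c_i^\top\hat G^{-1}\hat b_i-\sum_j\mu_{ij}r_{ij}(e^{\delta_{ij}}-1-\delta_{ij}).
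$$
We have $\max_j|r_{ij}|\lesssim1+\|c_i\|$ and $\sum_j\mu_{ij}\delta_{ij}^2\le81L^4$. Hence $|T_i|\lesssim1+\|c_i\|$. Since $v-I\le-\rho^2$, Lemmas 1 and 2(d) give
$$
E(1+\|c_i\|;\ \mathcal E)\lesssim1,\qquad E(1+\|c_i\|;\ \mathcal E,\ \rho\ge\rho_0)\lesssim n^{-\rho_0^2}.
\tag{S18}
$$

*Part (a).* Suppose $2\kappa<\tau$. By (S18), both $\sum_i|T_i|$ and $\max_{i,j}|r_{ij}|$ are $o_p(a_n^{1/2})$. Then (S12) gives $(J/a_n,U/J^{1/2})\overset D\to(S_\alpha,W)$. In particular, $a_n^{1/2}U/J$ is tight.

Since (S16) holds for every $M$, concavity shows that $Q$ has a maximizer with probability tending to one, and that
$$
\hat\gamma-\gamma=U/J+o_p(a_n^{-1/2}).
$$
By (S15), $\hat J/J\overset P\to1$. Both assertions follow.

*Part (b).* Let a superscript $(1)$ denote the first coordinate of a vector, and let $\beta_s$ be the slope part of $\beta$. Take $u_{ij}\in\{0,1\}$ with
$$
P(u_{ij}=1\mid x_{ij}=x)=\pi(x)=\tfrac12+\tfrac14\cos(x^{(1)}-\beta_s^{(1)}).
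$$
This satisfies (C1). Let $\gamma=0$ and $\hat G=G$. We will show that $m^{-1}\sum_iT_i$ converges in probability to a nonzero constant.

By (S14) and (S17), $\|H_i^{1/2}\psi_i-\chi_i\|\lesssim n^{-1/2}$. Define
$$
R_i=H_i^{-1/2}\Big(\sum_j\mu_{ij}r_{ij}z_{ij}z_{ij}^\top\Big)H_i^{-1/2},\qquad
T_i^\circ=c_i^\top G^{-1}b_i-\tfrac12\chi_i^\top R_i\chi_i .
$$
Then $\|R_i\|\le\max_j|r_{ij}|$. A Taylor expansion and (S15) give
$$
|T_i-T_i^\circ|\lesssim(m^{-1/2}+n^{-1/2})(1+\|c_i\|).
$$
Let $\mathcal T_i$ be the event that cluster $i$ satisfies $\mathcal E$ and $\rho\le\rho_0$. By (S18),
$$
\sum_iT_i=\sum_iT_i^\circ1(\mathcal T_i)+o_p(m).
$$
The summands on the right are i.i.d. Their second moments are $\lesssim1$, by Lemma 2(d) and the moment bound on $\chi_i$. Moreover, $\chi_i$ has conditional mean zero and covariance $I_p$. Chebyshev's inequality therefore gives
$$
m^{-1}\sum_iT_i=E\big(c_i^\top G^{-1}b_i-\tfrac12\operatorname{tr}R_i;\ \mathcal T_i\big)+o_p(1).
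\tag{S19}
$$

To evaluate this expectation, condition on $b_i$ with $\rho\le\rho_0$, and let $\theta_s$ be the slope part of $\theta_i$. Since $\gamma=0$, the means in the cluster are proportional to the weights
$$
n^{-1}\exp(\theta_s^\top x_j-\|\theta_s\|^2/2).
$$
Put $e_j=x_j-\theta_s$, and consider the weighted sum of any monomial of degree at most three in $(e_j,u_j)$. Its conditional mean is the expectation of that monomial when $e\sim N(0,I_d)$ and $P(u=1\mid e)=\pi(\theta_s+e)$. Its conditional variance is
$$
\lesssim n^{-1}\exp(\|\theta_s\|^2)\lesssim n^{-1+2\lambda\rho_0^2},
$$
and so is at most $n^{-1/2}$. Outside an event of probability $O(n^{-1/4})$, all these sums are within $n^{-1/8}$ of their means. The exceptional event contributes $o(1)$ to (S19), because the integrand is $\lesssim1$ on $\mathcal T_i$.

In the basis $(1,e^\top)^\top$, the expected weighted Gram matrix is $I_p$. The regression coefficients in this basis and $\operatorname{tr}R_i$ are smooth functions of the weighted sums near their means, which are bounded. They are therefore within $O(n^{-1/8})$ of their population values. Put
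$$
\bar\pi(\theta_s)=E\,\pi(\theta_s+e)=\tfrac12+\tfrac14\exp(-\tfrac12)\cos b_s^{(1)} .
$$
By Gaussian integration by parts, the population intercept and slope are $\bar\pi$ and $\nabla\bar\pi$. The population value of $\operatorname{tr}R_i$ is
$$
E\{(u-\bar\pi-e^\top\nabla\bar\pi)(1+\|e\|^2)\}=E\{\pi(\theta_s+e)(\|e\|^2-d)\}=\operatorname{tr}\nabla^2\bar\pi .
$$

In the original basis, the population coefficient is $c(b)=(\bar\pi-\theta_s^\top\nabla\bar\pi,\ \nabla\bar\pi^\top)^\top$. It does not depend on the random intercept, so its divergence in $b$ is $\operatorname{tr}\nabla^2\bar\pi$. Integration by parts then gives $E\{c(b)^\top G^{-1}b\}=E\operatorname{tr}\nabla^2\bar\pi$. Since $P(\mathcal T_i)\to1$ and $c(b)$ grows at most linearly, (S19) converges in probability to
$$
B_0=\tfrac12E\operatorname{tr}\nabla^2\bar\pi=-\tfrac18\exp\big[-\tfrac12\{1+\operatorname{Var}(b_s^{(1)})\}\big]<0 .
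$$

Finally, $U$ has conditional variance $J$, so $U=O_p(a_n^{1/2})$. When $2\kappa>\tau$, we have $a_n^{1/2}=o(m)$. By (S16), $\bar Q'(\Delta)=mB_0+o_p(m)$ uniformly for $|\Delta|\le Ma_n^{-1/2}$. With probability tending to one, $\bar Q$ therefore has no maximizer in this interval. Since $M$ is arbitrary, part (b) follows. ∎

### S2.5 Proof of Theorem 4

Given the covariates and random effects, all the $y'_{ij}$ and $y''_{ij}$ are independent Poisson variables. Their means are $\mu_{ij}/L$ and $\mu''_{ij}=(1-1/L)\mu_{ij}$, respectively.

*Step 1: the weights.* Fix $\epsilon\in(0,1/2]$. By Bernstein's inequality, there is a constant $C_\epsilon>0$ such that
$$
P\{|y'_{ij}-\mu_{ij}/L|>\epsilon(\mu_{ij}/L+L^2)\}\le2\exp(-C_\epsilon L^2).
$$
Take a union bound over the $N$ observations. Uniformly over those with $w_{ij}>0$, we obtain $w_{ij}/\mu_{ij}\overset P\to1$. With probability tending to one, all these observations have $\mu_{ij}\ge L^3/2$, and every observation with $\mu_{ij}\ge3L^3$ has $w_{ij}>0$.

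On $\mathcal E$, observations in $A_i$ have $\mu_{ij}\gtrsim n^{\sigma_0^2}$, so they receive positive weight. Hence
$$
\{1-o_p(1)\}\sum_iJ_i(A_i)\le\tilde J\le\{1+o_p(1)\}J .
$$
By (S11), $\tilde J/J\overset P\to1$.

*Step 2: the response.* Let $Y$ be Poisson with mean $\mu\ge1$, and let $C_E$ be Euler's constant. Since $\mathcal H(y)=\int_0^1\{1-(1-w)^y\}w^{-1}dw$, we have
$$
E\,\mathcal H(Y)=\int_0^1\frac{1-e^{-\mu w}}w\,dw=\ln\mu+C_E+\int_\mu^\infty\frac{e^{-w}}w\,dw .
$$
The last integral is at most $e^{-\mu}$. On the event $|Y-\mu|\le\mu/2$,
$$
\mathcal H(Y)=\ln\mu+C_E+\frac{Y-\mu}\mu+O\Big\{\frac1\mu+\frac{(Y-\mu)^2}{\mu^2}\Big\}.
$$
The complementary event has probability exponentially small in $\mu$, and $0\le\mathcal H(Y)\le Y$. It follows that
$$
\mathcal H(Y)=\ln\mu+C_E+\frac{Y-\mu}\mu+\varepsilon,\qquad |E\varepsilon|\le e^{-\mu},\qquad \operatorname{Var}(\varepsilon)=O(\mu^{-2}).
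\tag{S20}
$$

*Step 3: the estimator.* Let $\tilde r_{ij}$ be the residuals from the weighted regression of $u_{ij}$ on $z_{ij}$ within cluster $i$. All sums and maxima below are over observations with $w_{ij}>0$. We have
$$
\tilde J=\sum w_{ij}\tilde r_{ij}^2,\qquad \tilde\gamma=\tilde J^{-1}\sum w_{ij}\tilde r_{ij}\mathcal H(y''_{ij}).
$$
Apply (S20) to $y''_{ij}$. Within each cluster, the residuals are orthogonal to $z_{ij}$, which includes the constant. Hence
$$
\tilde J^{1/2}(\tilde\gamma-\gamma)=\sum\ell_{ij}(y''_{ij}-\mu''_{ij})+\tilde J^{-1/2}\sum w_{ij}\tilde r_{ij}\varepsilon_{ij},
\qquad \ell_{ij}=\frac{w_{ij}\tilde r_{ij}}{\mu''_{ij}\tilde J^{1/2}} .
$$

Condition on the covariates, the random effects and the $y'_{ij}$. By the Cauchy–Schwarz inequality, the absolute conditional mean of the second term is at most $(\sum w_{ij}e^{-2\mu''_{ij}})^{1/2}$. By Step 1 this is $o_p(1)$. The conditional variance of the second term is $O_p(L^{-3})$. Thus the second term is negligible.

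For the first term, Step 1 gives $\sum\ell_{ij}^2\mu''_{ij}\overset P\to1$. Since $w_{ij}\tilde r_{ij}^2\le\tilde J$, we also have
$$
\max|\ell_{ij}|\le\max\,(w_{ij}^{1/2}/\mu''_{ij})=O_p(L^{-3/2}).
$$
By (S12), it follows that $\{J/a_n,\ \tilde J^{1/2}(\tilde\gamma-\gamma)\}\overset D\to(S_\alpha,W)$. Together with $\tilde J/J\overset P\to1$, this proves both assertions. ∎
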